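\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\kl}{{\rm kl}}
\newcommand{\Reg}{{\rm Reg}}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Convex Loss Function for Set Prediction with Arbitrary Size Functions \\ and Sharp Conditional Coverage Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex losses for learning small prediction sets with prescribed conditional coverage. For submodular size functions, Bach (2025) gave a loss whose excess risk is the integrated regret of the Lagrangian relaxations of this problem. We strengthen this result in two ways. First, we remove submodularity: a layer-cake formula with non-nested layers gives a convex loss and an exact regret identity for non-decreasing size functions. Second, we obtain guarantees for the constrained problem itself. If the excess risk at an input is at most the Chernoff information between two Bernoulli distributions with parameters $\gamma<\beta$, an explicit randomized rule has conditional miscoverage at most $\beta$, and expected size at most the optimal size at miscoverage $\gamma$. This threshold cannot be increased, and no density, smoothness or margin condition is needed. We also show that any rule that is exact at the minimizer of the risk can have zero coverage at arbitrarily small excess risk. Finally, we compute the loss from a Lagrangian oracle and derive finite-sample rates.
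\end{abstract}

\section{Introduction}

A set predictor maps an input $x\in\X$ to a subset of a measurable output space $\Y$. The subset should be small, and it should contain the output with a prescribed probability given $x$. In this paper, we ask how well both goals can be met by approximately minimizing a convex risk.

\paragraph{Size and conditional coverage.}
A \emph{size function} is a non-decreasing function $V$ on the measurable subsets of $\Y$, with $V(\varnothing)=0$ and $0<V(\Y)<\infty$. Let $P$ be a distribution on $\Y$, which stands for the distribution $P_x$ of $Y$ given $X=x$, and write $P[h]=\int_\Y h\,dP$. As in~\cite{bach2025}, predictions may be randomized. A randomized set $C$ has size $s(C)=\E[V(C)]$ and miscoverage $m_P(C)=\E[P(C^{\sf c})]$, where the expectations are over the randomization. The benchmark at level $\alpha$ is
\begin{equation}
\label{eq:S}
S_P(\alpha)=\inf\big\{ s(C),\ m_P(C)\leqslant \alpha\big\}.
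\end{equation}

\paragraph{The Choquet loss.}
Assume for a moment that $V$ is submodular, that is, $V(B\cup B')+V(B\cap B')\leqslant V(B)+V(B')$, and let $v$ be its Choquet integral. The main result of Bach~\cite[Prop.~1]{bach2025} states that the excess risk of the convex loss $v(g)+\frac12 g(y)^2$ is the average over $x$ of
\begin{equation}
\label{eq:bach}
\int \Big( V(\{g\geqslant-\lambda\})+\lambda P(\{g\geqslant-\lambda\}^{\sf c})-\inf_{B\subseteq\Y}\big\{V(B)+\lambda P(B^{\sf c})\big\}\Big)d\lambda ,
\end{equation}
with $g=g(x,\cdot)$ and $P=P_x$. This leaves two questions open.

The first concerns submodularity, which fails for sizes as simple as the length of the smallest enclosing interval. Finding a representation of sets and a convex loss for such sizes is posed as a problem in~\cite[Sections 3.3 and 8]{bach2025}.

The second is that \eq{bach} controls Lagrangian regrets on average over $\lambda$, whereas \eq{S} requires one particular $\lambda$, which depends on the unknown $P$. The rule of~\cite[Section 5]{bach2025} for choosing it is exact at the minimizer of the risk, but has no guarantee at approximate minimizers. We will see that it cannot have one.

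Our answers rely on three ideas:
\begin{itemize}
\item[(1)] Write a function as a stack of layers that \emph{need not be nested}, and charge it the cost of its cheapest stack. This cost is convex for any $V$.
\item[(2)] Space the multipliers logarithmically, so that translating a stack multiplies its cost by a constant. This gives an analogue of the softmax loss for any $V$.
\item[(3)] Predict a random layer from a window of the stack. Deleting this window bounds its miscoverage by the excess risk, and inserting a competing set does the same for its size.
\end{itemize}

\subsection{Contributions}
\begin{itemize}
\item In \mysec{loss}, we extend the identity in \eq{bach} to general size functions (Prop.~\ref{prop:identity}). The construction reduces to the Choquet integral exactly when $V$ is submodular. \mysec{examples} gives examples.
\item In \mysec{sets}, we prove our main result (Prop.~\ref{prop:main}): the excess risk controls conditional coverage and size through the binary Kullback--Leibler divergence. In particular, an excess risk $\varepsilon$ gives an error of at most $\sqrt{\varepsilon/2}$ in the coverage level, for all levels at once.
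\item In \mysec{lower}, we show that this calibration is the best possible (Prop.~\ref{prop:sharp}), and that it fails for exact decoding rules (Prop.~\ref{prop:exact}) and for the quadratic loss (Prop.~\ref{prop:quad}).
\item In \mysec{algorithms}, we compute the loss for finite $\Y$ whenever the Lagrangian problem is tractable. We also give finite-sample bounds, which are minimax optimal for finite models and submodular sizes.
\end{itemize}

\subsection{Related work}

\paragraph{Integrated losses.}
Integrating over $\lambda$ comes from~\cite{bach2025}, which builds on~\cite[Section 8]{bach2013} and mentions that other weights could be used. For the cardinality, Zhang and Bates~\cite{zhang2026} show that such an integral gives Shannon information. For submodular $V$, minimizing our logarithmic risk amounts to finding the log-optimal e-variable~\cite{larsson2024} for the measures dominated by $V$, a problem related to the theory of Huber and Strassen~\cite{huber1973}.

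\paragraph{Non-nested layers and convex surrogates.}
The Lagrangian problem is the excess mass problem of~\cite{muller1991}. Polonik's silhouette~\cite{polonik1998} stacks its possibly non-nested solutions to estimate a density, and integrals defined by optimizing over decompositions are studied in~\cite{even2014}. For finite $\Y$, conjugating a concave Bayes risk always gives a convex loss~\cite{duchi2018,blondel2020}, a device that yields regret bounds for discrete target losses~\cite{cao2025}. For finite $\Y$, our logarithmic loss belongs to this family. What we add is its layer-cake form, and calibration in the sense of~\cite{bartlett2006} for the constrained problem in \eq{S}.

\paragraph{Conditional coverage with small sets.}
When $V$ is additive, our loss is the negative log-likelihood, and guarantees like ours follow from the data processing inequality (see~\cite{correia2024} for uses of this inequality in conformal prediction). For other $V$, the loss need not identify $P$, and this argument is not available. For the Lebesgue measure, Ohn~\cite{ohn2026} obtains minimax rates for coverage and volume under smoothness and margin conditions. Braun, Jordan and Bach~\cite{braun2026} minimize the volume at one level by a bi-level scheme, using a window of quantile levels during training. Our bounds are in terms of the excess risk, so they do not conflict with the impossibility of distribution-free conditional coverage~\cite{barber2021}.

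\section{Convex loss functions for arbitrary size functions}
\label{sec:loss}

We work conditionally on one input $x$. When we average over $X$, we take the quantities involved to be measurable in $x$. For a bounded measurable $f$ and any $c\leqslant\inf f$, the Choquet integral is $v(f)=cV(\Y)+\int_c^{+\infty}V(\{f>t\})dt$. It is non-decreasing, positively homogeneous, and satisfies $v(f+c)=v(f)+cV(\Y)$ for $c\in\rb$. It is subadditive when $V$ is submodular~\cite[Chapter 6]{denneberg1994}.

\subsection{Layer-cake formula without nesting}
\label{sec:paths}

Let $I$ be an open interval, and let $\varphi:I\to\rb$ have a continuous, positive and increasing derivative. The value $\varphi'(u)$ plays the role of $1/\lambda$. Let $\Hc$ be the set of measurable functions on $\Y$ with values in a compact subset of $I$.

A \emph{path} is a family $A=(A_u)_{u\in I}$ of measurable sets such that, for some $c<d$ in $I$,
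\begin{itemize}
\item $A_u=\Y$ for $u<c$, and $A_u=\varnothing$ for $u\geqslant d$;
\item $[c,d)$ splits into finitely many intervals $[c',d')$, on each of which $u\mapsto A_u$ is non-increasing.
\end{itemize}
Sets from different intervals need not be nested. A \emph{step path} is constant on each interval. The \emph{height} and the \emph{cost} of a path are
$$
h_A(y)=c+\int_c^d 1_{y\in A_u}\,du,\qquad Z(A)=\varphi(c)V(\Y)+\int_c^d\varphi'(u)V(A_u)\,du .
$$
Neither changes when $[c,d)$ is enlarged. For example, the \emph{level-set path} $A_u=\{h>u\}$ of $h\in\Hc$ has height $h$ and, by the change of variable $t=\varphi(u)$, cost $v(\varphi\circ h)$. We define
\begin{equation}
\label{eq:Phi}
\Phi(h)=\inf\big\{Z(A),\ A\mbox{ is a path with } h_A=h\big\}.
\end{equation}
We assume that $\Phi>-\infty$. This is automatic in the two cases we use: $\varphi=\exp$, and $V$ submodular (by Lemma~\ref{lemma:Phi}). We need three operations on paths.

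\paragraph{Rounding.}
Refine the intervals of $A$ into small cells, and on each cell use the set at its left endpoint. This gives a step path whose height is at least $h_A$. By monotonicity on each interval, as the mesh goes to zero, its cost tends to $Z(A)$ and its height tends to $h_A$ uniformly. In particular, $h_A$ is measurable and $P[h_A]=c+\int_c^d P(A_u)du$.

\paragraph{Trimming.}
Assume that $h_A\geqslant h$, and take $c\leqslant\inf h$. For $u\geqslant c$, replace $A_u$ by its subset $\{y\in A_u,\ c+\int_c^u 1_{y\in A_w}dw<h(y)\}$. This gives a path of height $h$, whose cost is no larger because $V$ is non-decreasing. Thus $\Phi$ is non-decreasing. With rounding, this also shows that $\Phi(h)$ is the infimum of $Z(A)$ over step paths such that $h_A\geqslant h$.

\paragraph{Mixing.}
Let $A^1,\dots,A^T$ be step paths, and let $q_1,\dots,q_T\geqslant0$ sum to one. Partition a common interval $[c,d)$ into cells on which all these paths are constant. Give a fraction $q_t$ of each cell to the set of $A^t$, placing the sets by decreasing size. The new path has height $\sum_t q_th_{A^t}$. On each cell, its size is non-increasing while $\varphi'$ is increasing, so the mean of their product is at most the product of their means (Chebyshev's integral inequality). Its cost is therefore at most $\sum_tq_tZ(A^t)$.

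\begin{lemma}
\label{lemma:Phi}
For any size function, $\Phi$ is convex on $\Hc$. Moreover, $\Phi(h)=v(\varphi\circ h)$ for all $h\in\Hc$ if and only if $V$ is submodular.
\end{lemma}
\begin{proof}
Convexity follows by mixing nearly optimal step paths. The level-set path always gives $\Phi(h)\leqslant v(\varphi\circ h)$.

Let $V$ be submodular, and let $A$ be a step path with $h_A\geqslant h$. Set $f(y)=\varphi(c)+\int_c^d\varphi'(u)1_{y\in A_u}du$. Among subsets of $[c,d)$ of a given length, the initial segment minimizes the integral of $\varphi'$, so $f\geqslant\varphi\circ h_A\geqslant\varphi\circ h$. The function $f-\varphi(c)$ is a finite non-negative combination of indicator functions. Subadditivity thus gives $Z(A)\geqslant v(f)\geqslant v(\varphi\circ h)$.

Conversely, assume equality on $\Hc$. Take sets $B,B'$, a point $c\in I$, a small $\tau>0$, and $h=c+\tau(1_B+1_{B'})$. The path equal to $B$ on $[c,c+\tau)$ and to $B'$ on $[c+\tau,c+2\tau)$ has height $h$, so it costs at least as much as the level-set path. With $\delta_i=\varphi(c+i\tau)-\varphi(c+(i-1)\tau)$, this reads
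$$\delta_1V(B\cup B')+\delta_2V(B\cap B')\leqslant\delta_1V(B)+\delta_2V(B').$$
Since $\delta_2/\delta_1\to1$ when $\tau\to0$, $V$ is submodular.
\end{proof}

\subsection{Excess risk as an integrated regret}

Let $L_u(B)=P(B^{\sf c})+\varphi'(u)V(B)$ and $L_u^\ast=\inf_{B\subseteq\Y}L_u(B)$. We define the integrated regret of a path and the optimal risk by
$$
\Reg_P(A)=\int_I\big(L_u(A_u)-L_u^\ast\big)du\in[0,+\infty],\qquad R_P^\ast=\inf_{h\in\Hc}\big\{\Phi(h)-P[h]\big\}.
$$
By \eq{Phi}, $R_P^\ast$ is also the infimum of $Z(A)-P[h_A]$ over all paths.

\begin{lemma}
\label{lemma:reg}
For any path $A$, we have $\Reg_P(A)=Z(A)-P[h_A]-R_P^\ast$.
\end{lemma}
\begin{proof}
Since $P[h_A]=d-\int_c^dP(A_u^{\sf c})du$, we have $Z(A)-P[h_A]=\varphi(c)V(\Y)-d+\int_c^dL_u(A_u)du$. For another path $A'$, and an interval $[c,d)$ that is valid for both, this gives
$$
\big(Z(A)-P[h_A]\big)-\big(Z(A')-P[h_{A'}]\big)=\int_c^d\big(L_u(A_u)-L_u(A'_u)\big)du\leqslant\Reg_P(A).
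$$
It remains to show that the supremum over $A'$ equals $\Reg_P(A)$. Fix $[c,d)$, cut it into small cells, and let $A'$ be equal on each cell to a near-minimizer of $L_u$ at the left endpoint. For all $B$, we have $|L_u(B)-L_{u'}(B)|\leqslant V(\Y)|\varphi'(u)-\varphi'(u')|$. Hence $L_u(A'_u)-L_u^\ast$ can be made uniformly small on $[c,d)$, and the supremum is at least $\int_c^d(L_u(A_u)-L_u^\ast)du$. We conclude by monotone convergence, letting $[c,d)$ increase to $I$.
\end{proof}

The two lemmas give our first result.

\begin{proposition}
\label{prop:identity}
For any size function, the loss $\ell_\varphi(y,h)=\Phi(h)-h(y)$ is convex in $h\in\Hc$. For any distribution $P$, any $h\in\Hc$ and any path $A$ of height $h$,
$$
\Reg_P(A)=\Big(P[\ell_\varphi(\cdot,h)]-\inf_{h'\in\Hc}P[\ell_\varphi(\cdot,h')]\Big)+\big(Z(A)-\Phi(h)\big).
$$
\end{proposition}

The last term does not depend on $P$, and it can be made arbitrarily small. The excess risk of $h$ is thus the integrated regret of its cheapest path.

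To recover \eq{bach}, take $V$ submodular, $I=(-\infty,0)$, $\varphi(u)=-\sqrt{-2u}$, and $h=-\frac12g^2$, where $g$ is negative, bounded, and bounded away from zero. By Lemma~\ref{lemma:Phi}, $\ell_\varphi(y,h)=v(g)+\frac12g(y)^2$ and the level-set path is cheapest. The change of variable $u=-\lambda^2/2$ turns its regret into \eq{bach}. For general $V$, the variable in which we obtain convexity is $h$ and not $g$.

\subsection{Final loss function}
\label{sec:final}

From now on, $I=\rb$ and $\varphi=\exp$, so that $Z(A)=\int_\rb e^uV(A_u)du$. Translating a path by $b$ adds $b$ to its height and multiplies its cost by $e^b$, hence $\Phi(h+b)=e^b\Phi(h)$.

We exclude the degenerate case $\Phi\equiv0$; by monotonicity, $\Phi$ is then positive. By Lemma~\ref{lemma:Phi}, the degenerate case does not occur if $V$ is submodular, or if $V$ dominates a non-zero measure (e.g., if $\Y$ is finite and some singleton has positive size). Our loss is
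\begin{equation}
\label{eq:loss}
\ell(y,h)=\log\Phi(h)-h(y)=\min_{b\in\rb}\ \ell_{\exp}(y,h+b)-1 .
\end{equation}
It is convex, as a partial minimum of a jointly convex function. The minimizing $b=-\log\Phi(h)$ does not depend on $y$, so the excess risk of $\ell$ is
\begin{equation}
\label{eq:excess}
\Ex_P(h)=1+\log\Phi(h)-P[h]-R_P^\ast\ \geqslant\ 0 .
\end{equation}
For $h:\X\times\Y\to\rb$, we write $\Ex(h)=\E[\Ex_{P_X}(h(X,\cdot))]$.

Given $\eta\geqslant0$, take a path of height $h$ and of cost at most $e^\eta\Phi(h)$, and translate it so that its cost is one. We call the result an \emph{$\eta$-path of $h$}. It exists for all $\eta>0$, and also for $\eta=0$ when $V$ is submodular. By Lemma~\ref{lemma:reg} and \eq{excess}, any $\eta$-path $A$ of $h$ satisfies, for all $P$,
\begin{equation}
\label{eq:eta}
Z(A)=1\qquad\mbox{and}\qquad\Reg_P(A)\leqslant\Ex_P(h)+\eta .
\end{equation}

\section{Examples of size functions}
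\label{sec:examples}

\paragraph{Additive measures.}
If $V$ is a measure, then $\ell(y,h)=\log\int_\Y e^hdV-h(y)$ is the softmax loss. For finite $\Y$ and positive weights, $\Ex_P(h)$ is the Kullback--Leibler divergence ${\rm KL}(P\|Q)$, where $dQ\propto e^hdV$.

\paragraph{Submodular functions.}
Here $\ell(y,h)=\log v(e^h)-h(y)$, which is computed with the same oracles as the loss of~\cite{bach2025}. The excess risk is no longer a divergence between distributions. For instance, let $V(B)=\min\{|B|,2\}$ on a finite set, and let $P$ give mass at most $1/2$ to each point. Then $2P\leqslant V$, so $\log v(e^h)\geqslant\log(2P[e^h])\geqslant\log2+P[h]$, with equality at $h=0$. The same function is thus optimal for all these distributions, even for mutually singular ones.

\paragraph{Non-submodular functions.}
On a finite set, the Lagrangian problem is solved by sorting for any non-decreasing function of the cardinality, concave or not. It is solved by enumeration for the volume of the smallest superset in a given list of shapes. Level sets are not sufficient for such sizes. Let $\Y=\{1,\dots,5\}$, $V(B)=\max B-\min B+1$ for $B\neq\varnothing$, and $P=(0.4,0,0,0.3,0.3)$. The unique minimizer of $P(B^{\sf c})+tV(B)$ is $\{1\}$ for $t$ near $0.3$, and it is $\{4,5\}$ for $t$ near $0.15$. The regret of nested families is therefore bounded away from zero.

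\section{Obtaining sets with conditional coverage}
\label{sec:sets}

Let $A$ be an $\eta$-path of $h$, and let
$$F(u)=\int_{-\infty}^ue^wV(A_w)\,dw .$$
This function increases from $0$ to $1$, and is computed without knowing $P$. To motivate our rule, suppose that every $A_u$ is optimal. The envelope theorem~\cite{milgrom2002} then gives $L_u^\ast=F(u)$, so that the miscoverage of $A_u$ is $F(u)-F'(u)$. We use a finite-difference version of this formula, which turns out to be stable.

\paragraph{The window rule.}
Fix a width $\theta>0$ and a level $\alpha\in(0,1)$. Let $a$ be the smallest solution of
\begin{equation}
\label{eq:a}
\frac{e^\theta F(a)-F(a+\theta)}{e^\theta-1}=\alpha ,
\end{equation}
and predict
$$C_\alpha=A_U,\qquad\mbox{with $U$ uniform on $[a,a+\theta]$.}$$
The solution exists because the left-hand side of \eq{a} is continuous, equal to $0$ for $a\leqslant c-\theta$, and equal to $1$ for $a\geqslant d$. When $V$ is submodular, the rule is explicit: with $f=e^h/v(e^h)$, we have $F(u)=v(\min\{f,e^u\})$ and $C_\alpha=\{f>e^U\}$.

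\medskip

Let $\psi_\alpha(\tau)=\log(1-\alpha+\alpha e^\tau)$ be the cumulant generating function of a Bernoulli variable with parameter $\alpha$. It appears exactly when we delete or insert a window.

\begin{lemma}
\label{lemma:surgery}
Let $A$ be a path with $Z(A)=1$, and let $P$ be such that $\Reg_P(A)\leqslant\varepsilon$. Then
\begin{equation}
\label{eq:delete}
\theta\, m_P(C_\alpha)-\psi_\alpha(\theta)\leqslant\varepsilon .
\end{equation}
Moreover, any randomized set $C$ with $s(C)\leqslant s(C_\alpha)$ satisfies
\begin{equation}
\label{eq:insert}
\forall\tau>0,\quad-\tau\, m_P(C)-\psi_\alpha(-\tau)\leqslant\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
Let $A'$ be any path. Translating it to unit cost shows that $R_P^\ast\leqslant1-P[h_{A'}]+\log Z(A')$. By Lemma~\ref{lemma:reg}, $1-P[h_A]-R_P^\ast\leqslant\varepsilon$. Hence
\begin{equation}
\label{eq:DV}
P[h_{A'}-h_A]\leqslant\varepsilon+\log Z(A').
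\end{equation}
We apply this to two paths. To compare heights, we use that $h_A(y)=d-\int_{-\infty}^d1_{y\notin A_u}du$ for all large enough $d$.

\emph{Deleting the window.} Let $A'_u=A_{u-\theta}$ for $u<a+\theta$, and $A'_u=A_u$ for $u\geqslant a+\theta$. Then $h_{A'}(y)-h_A(y)=\int_a^{a+\theta}1_{y\notin A_u}du$, whose expectation under $P$ is $\theta\, m_P(C_\alpha)$. By \eq{a},
$$Z(A')=e^\theta F(a)+1-F(a+\theta)=1+(e^\theta-1)\alpha .$$
Thus \eq{DV} is exactly \eq{delete}.

\emph{Choosing where to insert.} The function $u\mapsto-e^{-u}F(u)$ is locally absolutely continuous, with derivative $e^{-u}F(u)-V(A_u)$ almost everywhere. Since $\int_a^{a+\theta}V(A_u)du=\theta s(C_\alpha)$, \eq{a} gives
$$
\int_a^{a+\theta}e^{-u}\big(F(u)-e^us(C_\alpha)\big)du=e^{-a}F(a)-e^{-a-\theta}F(a+\theta)=\alpha\int_a^{a+\theta}e^{-u}du .
$$
By continuity, there is $b\in[a,a+\theta]$ such that $F(b)-e^bs(C_\alpha)=\alpha$.

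\emph{Inserting a competitor.} Given a set $B$ and $\tau>0$, let $A'_u=A_{u+\tau}$ for $u<b-\tau$, let $A'_u=B$ for $u\in[b-\tau,b)$, and let $A'_u=A_u$ for $u\geqslant b$. Then $h_{A'}-h_A=-\tau1_{B^{\sf c}}$, and
$$
Z(A')=e^{-\tau}F(b)+e^b(1-e^{-\tau})V(B)+1-F(b)=1-(1-e^{-\tau})\big(F(b)-e^bV(B)\big).
$$
We apply \eq{DV} to each realization $B$ of $C$ and take expectations. By concavity of the logarithm,
$$
-\tau\, m_P(C)\leqslant\varepsilon+\log\Big(1-(1-e^{-\tau})\big(F(b)-e^bs(C)\big)\Big).
$$
Since $s(C)\leqslant s(C_\alpha)$, we have $F(b)-e^bs(C)\geqslant\alpha$. The right-hand side is therefore at most $\varepsilon+\psi_\alpha(-\tau)$.
\end{proof}

To state the main result, let $\kl(\beta\|\alpha)=\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}$. We also gather the errors in coverage and in size into one number,
$$
\Delta_P(C,\alpha)=\max\Big\{m_P(C)-\alpha,\ \ \alpha-\inf_{C':\,s(C')\leqslant s(C)}m_P(C')\Big\}.
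$$
Taking $C'=C$ shows that $\Delta_P(C,\alpha)\geqslant|m_P(C)-\alpha|$. Moreover, $s(C)\leqslant S_P(\gamma)$ whenever $0\leqslant\gamma<\alpha-\Delta_P(C,\alpha)$.

\begin{proposition}
\label{prop:main}
Let $V$ be a size function, let $h\in\Hc$, and let $C_\alpha$ be given by the window rule of width $\theta$ applied to an $\eta$-path of $h$. Let $P$ be any distribution, and let $\varepsilon\geqslant\Ex_P(h)+\eta$.
\begin{itemize}
\item[(a)] If $0<\gamma<\alpha<\beta<1$ and $\theta=\log\frac{\beta(1-\alpha)}{\alpha(1-\beta)}$, then
$$
\varepsilon\leqslant\kl(\beta\|\alpha)\ \Rightarrow\ m_P(C_\alpha)\leqslant\beta,
\qquad\quad
\varepsilon\leqslant\kl(\gamma\|\alpha)\ \Rightarrow\ s(C_\alpha)\leqslant S_P(\gamma).
$$
\item[(b)] For any $\theta>0$, we have $\displaystyle\sup_{\alpha\in(0,1)}\Delta_P(C_\alpha,\alpha)\leqslant\frac\varepsilon\theta+\frac\theta8$.
\end{itemize}
\end{proposition}
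\begin{proof}
Lemma~\ref{lemma:surgery} applies, by \eq{eta}. A direct computation gives $\kl(p\|\alpha)=tp-\psi_\alpha(t)$ for $p\in(0,1)$ and $t=\log\frac{p(1-\alpha)}{\alpha(1-p)}$.

For (a), first take $p=\beta$, so that $t=\theta$. If $\varepsilon\leqslant\kl(\beta\|\alpha)$, then \eq{delete} gives $\theta\, m_P(C_\alpha)\leqslant\theta\beta$. Next take $p=\gamma$ and $\tau=-t>0$. If $\varepsilon\leqslant\kl(\gamma\|\alpha)$, then \eq{insert} gives $m_P(C)\geqslant\gamma$ for all $C$ with $s(C)\leqslant s(C_\alpha)$. Suppose that some $C$ had $m_P(C)\leqslant\gamma$ and $s(C)<s(C_\alpha)$. Replacing it by $\Y$ with a small probability would give miscoverage less than $\gamma$ and size at most $s(C_\alpha)$, a contradiction. Hence $s(C_\alpha)\leqslant S_P(\gamma)$.

For (b), we use Hoeffding's lemma, $\psi_\alpha(t)\leqslant\alpha t+t^2/8$ for all $t\in\rb$. Then \eq{delete} gives $m_P(C_\alpha)-\alpha\leqslant\varepsilon/\theta+\theta/8$, and \eq{insert} with $\tau=\theta$ gives the same bound for $\alpha-m_P(C)$.
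\end{proof}

\paragraph{Averaging over inputs.}
The bound in (b) is linear in $\varepsilon$, so one width serves all inputs. Let $h:\X\times\Y\to\rb$ satisfy $\Ex(h)+\eta\leqslant\varepsilon$, with $\varepsilon>0$, and take $\theta=\sqrt{8\varepsilon}$. Then
\begin{equation}
\label{eq:avg}
\E\Big[\sup_{\alpha\in(0,1)}\big|\mathbb{P}(Y\notin C_\alpha(X)\,|\,X)-\alpha\big|\Big]
\leqslant\E\Big[\sup_{\alpha\in(0,1)}\Delta_{P_X}(C_\alpha(X),\alpha)\Big]\leqslant\sqrt{\varepsilon/2}.
\end{equation}
This is Pinsker's inequality with its usual constant, although no conditional distribution has been estimated.

\section{Optimality of the guarantees}
\label{sec:lower}

\subsection{The exact calibration function}

For $0<\gamma<\beta<1$, there is a unique $\alpha\in(\gamma,\beta)$ such that $\kl(\gamma\|\alpha)=\kl(\beta\|\alpha)$. The common value $\chi(\gamma,\beta)$ is the Chernoff information between the Bernoulli distributions with parameters $\gamma$ and $\beta$. With this $\alpha$, Prop.~\ref{prop:main}(a) gives a set $C$, computed from $h$ and $V$ only, such that
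\begin{equation}
\label{eq:goal}
m_P(C)\leqslant\beta\qquad\mbox{and}\qquad s(C)\leqslant S_P(\gamma)
\end{equation}
for every $P$ with $\Ex_P(h)+\eta\leqslant\chi(\gamma,\beta)$. By Markov's inequality, \eq{goal} thus holds at all inputs outside a set of probability at most $(\Ex(h)+\eta)/\chi(\gamma,\beta)$. No rule has a larger threshold.

\begin{proposition}
\label{prop:sharp}
Let $\varepsilon>\chi(\gamma,\beta)$. There are an additive size function on two points, a function $h$, and two distributions with $\Ex_P(h)\leqslant\varepsilon$, such that no randomized set satisfies \eq{goal} for both.
\end{proposition}
\begin{proof}
With $\alpha$ as above, choose $\beta'\in(\beta,1)$ such that $\kl(\beta'\|\alpha)\leqslant\varepsilon$. On $\Y=\{1,2\}$, let $P_+=(1-\beta',\beta')$, $P_-=(1-\gamma,\gamma)$, $V=P_+$, and $h=\big(\log\frac{1-\alpha}{1-\beta'},\log\frac{\alpha}{\beta'}\big)$. The two excess risks are $\kl(\beta'\|\alpha)$ and $\kl(\gamma\|\alpha)$, both at most $\varepsilon$. If $m_{P_+}(C)\leqslant\beta$, then $s(C)\geqslant1-\beta>V(\{1\})\geqslant S_{P_-}(\gamma)$.
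\end{proof}

Since $\chi(\frac12-\delta,\frac12+\delta)=2\delta^2+O(\delta^4)$, the constant in the bound $\sqrt{\varepsilon/2}$ on $\Delta_P$ is also optimal. The worst case is additive, so general size functions cost nothing in calibration.

\subsection{Exact rules are not calibrated}

The window rule has a bias of order $\theta$, even at a minimizer of the risk. This cannot be avoided. Consider a rule that maps functions on $\Y$ to randomized sets. We call it \emph{exact at level $\alpha$} if, whenever its input minimizes the risk for some distribution $Q$, its output attains $S_Q(\alpha)$. The randomized rule of~\cite[Section 5]{bach2025} is designed to be exact, and it is exact at the inputs used in the following proof.

\begin{proposition}
\label{prop:exact}
Let $\alpha\in(0,1)$, and consider either the loss in \eq{loss} or the loss $v(g)+\frac12g(y)^2$. There are a submodular size function on two points, a distribution $P$, and a sequence of functions whose excess risk under $P$ tends to zero, along which every rule that is exact at level $\alpha$ has coverage zero.
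\end{proposition}
\begin{proof}
Let $V(\{1\})=1-\alpha$ and $V(\{2\})=V(\{1,2\})=1$. This function is submodular, and $v(f)=f_2+(1-\alpha)(f_1-f_2)_+$. For $\delta\in(0,\alpha)$, let
$$Q=(1-\alpha+\delta,\ \alpha-\delta),\qquad f=\Big(\frac{1-\alpha+\delta}{1-\alpha},\ \frac{\alpha-\delta}{\alpha}\Big).$$
We have $f_1>1>f_2$. Under $Q$, the gradients of the two convex risks vanish at $h=\log f$ and at $g=-1/f$ respectively, so these are minimizers.

We have $Q(B)\leqslant f_1V(B)$ for all $B$, with equality only if $B\subseteq\{1\}$. Hence $m_Q(C)\leqslant\alpha$ implies $s(C)\geqslant(1-\alpha)/f_1$, with equality only if $C\subseteq\{1\}$ almost surely. Equality is attained by predicting $\{1\}$ with probability $1/f_1$, and $\varnothing$ otherwise. An exact rule therefore outputs a subset of $\{1\}$.

Now let $P$ be the Dirac mass at $2$, under which this output has coverage zero. The two risks under $P$ are $\log v(e^h)-h_2$ and $g_2+\frac12g_2^2+(1-\alpha)(g_1-g_2)_+$. They are continuous, and are minimized at $h=(0,0)$ and $g=(-1,-1)$. These are the limits of our functions when $\delta\to0$.
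\end{proof}

\subsection{The quadratic loss}

Our guarantees extend to the original loss of~\cite{bach2025} under a condition that generalizes a bounded density. Without such a condition, no rule gives a bound that is uniform in $V$.

\begin{proposition}
\label{prop:quad}
Let $\Ex_P^{\rm quad}(g)$ be the excess risk of the loss $v(g)+\frac12g(y)^2$.
\begin{itemize}
\item[(a)] Let $V$ be submodular and $\lambda_0>0$. If $P\leqslant V/\lambda_0$, and if $g$ is bounded with $g\leqslant-\lambda_0$, then $h=-\log(-g)$ satisfies $\Ex_P(h)\leqslant\Ex_P^{\rm quad}(g)/\lambda_0^2$.
\item[(b)] Let $0<\gamma<\beta<1/2$ and $\varepsilon>0$. There are a probability measure $V$ on three points, a function $g$, and two distributions with $\Ex_P^{\rm quad}(g)\leqslant\varepsilon$, such that no randomized set satisfies \eq{goal} for both.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $r(\lambda)$ be the regret of $\{g>-\lambda\}$ for the problem $\inf_BV(B)+\lambda P(B^{\sf c})$. Prop.~\ref{prop:identity} gives $\int_0^\infty r(\lambda)d\lambda\leqslant\Ex_P^{\rm quad}(g)$. With $\varphi=\exp$ and $\lambda=e^{-u}$, it also shows that the excess risk of $\ell_{\exp}$ at $h$ is $\int_0^\infty r(\lambda)\lambda^{-2}d\lambda$. By \eq{loss}, this is at least $\Ex_P(h)$. For $\lambda\leqslant\lambda_0$, the set $\{g>-\lambda\}$ is empty, and the empty set is optimal because $V\geqslant\lambda P$. Thus $r$ vanishes on $(0,\lambda_0]$, which gives the bound.

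(b) For $\delta\in(0,1/3]$, let $V=(\delta,\delta,1-2\delta)$, $P_1=(1-\gamma,\frac\gamma2,\frac\gamma2)$, $P_2=(\frac\gamma2,1-\gamma,\frac\gamma2)$, and $g=(-\delta,-\delta,-2(1-2\delta)/\gamma)$. For $i\in\{1,2\}$,
$$\Ex_{P_i}^{\rm quad}(g)=\frac12\sum_{y}P_i(\{y\})\Big(g(y)+\frac{V(\{y\})}{P_i(\{y\})}\Big)^2\leqslant\frac{2\delta^2}{\gamma},$$
which is at most $\varepsilon$ for small $\delta$. We have $S_{P_i}(\gamma)\leqslant\delta$ and $\frac12(P_1+P_2)\leqslant V/(2\delta)$. A randomized set of size at most $\delta$ thus has coverage at most $1/2$ under one of the two distributions.
\end{proof}

\section{Optimization algorithms and learning rates}
\label{sec:algorithms}

\subsection{Computing the loss from a Lagrangian oracle}

Let $\Y$ have $k\geqslant2$ elements, with $V_{\min}=\min_yV(\{y\})>0$. We assume an oracle that minimizes $Q(B^{\sf c})+tV(B)$ over $B$, given a distribution $Q$ and $t>0$. This problem would have to be solved even if the conditional distribution were known. We combine the oracle with the multiplicative weights method for games~\cite{freund1999}.

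\begin{proposition}
\label{prop:algo}
Let $h\in\rb^k$, $\eta\in(0,1/e]$, $D=\log\frac{V(\Y)}{\eta V_{\min}}$ and $W=D+\max h-\min h$. With $\lceil2D^2/\eta\rceil\cdot\lceil W^2\log (k)/(2\eta^2)\rceil$ oracle calls, we can compute a path $A$ of height $h$ and a distribution $\bar Q$ such that
$$
\forall h'\in\rb^k,\qquad\log\Phi(h)\leqslant\log Z(A)\leqslant\log\Phi(h')+\bar Q[h-h']+3\eta .
$$
This gives the loss up to $3\eta$, a $3\eta$-path of $h$, and a $3\eta$-subgradient of $\log\Phi$ at $h$.
\end{proposition}
\begin{proof}
Let $c=\log(\eta/V(\Y))$ and $d=-\log V_{\min}$, so that $d-c=D\geqslant1$. Cut $[c,d)$ into $\lceil2D^2/\eta\rceil$ cells of equal length $\delta\leqslant\eta/(2D)$. Given $Q$, let $A^Q$ be the step path equal, on the cell with left endpoint $w$, to the oracle's answer $B$ for $t=e^w$. Comparing $B$ with $\varnothing$ gives $e^wV(B)\leqslant1$. As $L_u^\ast$ is non-decreasing in $u$, the regret at any $u$ in this cell is at most $(e^u-e^w)V(B)\leqslant e^\delta-1\leqslant2\delta$. The integrated regret below $c$ is at most $e^cV(\Y)=\eta$, and above $d$ the empty set is optimal. Thus $\Reg_Q(A^Q)\leqslant2\eta$. By Lemma~\ref{lemma:reg} and \eq{excess}, for all $h'$,
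\begin{equation}
\label{eq:br}
Z(A^Q)-Q[h_{A^Q}]\leqslant1+\log\Phi(h')-Q[h']+2\eta .
\end{equation}
For $t=1,\dots,T$, let $Q_t(y)\propto\exp\big(\rho\sum_{i<t}G_i(y)\big)$ and $G_t=h-h_{A^{Q_t}}$, with $\rho=\sqrt{8\log(k)/T}/W$. All entries of the vectors $G_t$ lie in a fixed interval of length $W$. The regret bound for exponential weights~\cite[Theorem 2.2]{cesa2006} states that
$$b:=\max_y\frac1T\sum_{t=1}^TG_t(y)\leqslant\frac1T\sum_{t=1}^TQ_t[G_t]+W\sqrt{\frac{\log k}{2T}}.$$
The last term is at most $\eta$ for $T=\lceil W^2\log(k)/(2\eta^2)\rceil$.

Let $\bar A$ be obtained by mixing the paths $A^{Q_t}$ with equal weights, and let $\bar Q$ be the average of the $Q_t$. Then $b=\max(h-h_{\bar A})$, and averaging \eq{br} gives
$$Z(\bar A)+b\leqslant1+\log\Phi(h')+\bar Q[h-h']+3\eta.$$
We obtain $A$ by translating $\bar A$ by $b$ and trimming it to height $h$. Then $\log Z(A)\leqslant\log Z(\bar A)+b\leqslant Z(\bar A)+b-1$, which concludes the proof.
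\end{proof}

\paragraph{Stochastic gradient descent.}
Consider linear predictors $h(x,\cdot)=\Theta\xi(x)$, with features such that $\|\xi(x)\|_2\leqslant R$, and with $\|\Theta\|_F\leqslant\Lambda$. Prop.~\ref{prop:algo} provides the $3\eta$-subgradient $(\bar Q-1_{\{y\}})\xi(x)^\top$ of the loss, whose norm is at most $\sqrt2R$. After $n$ observations, the standard analysis of averaged projected stochastic gradient descent bounds the expected excess risk by its minimum over the model plus $R\Lambda\sqrt{2/n}+3\eta$. For a well-specified model and $\eta$ of order $n^{-1/2}$, Prop.~\ref{prop:main}(b) then gives an error of order $n^{-1/4}$, with constants that depend only on $R\Lambda$.

\subsection{Optimal rates for submodular functions}

For submodular sizes, the progressive mixture rule from density estimation~\cite{yang1999,catoni2004} applies to our loss, and gives a faster rate. The model only has to approximate the optimal function, which may be shared by very different conditional distributions (see \mysec{examples}).

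\begin{proposition}
\label{prop:rates}
Let $V$ be submodular, and let $h_1,\dots,h_N:\X\times\Y\to\rb$ be bounded, with $N\geqslant2$ and $\min_j\Ex(h_j)\leqslant\varepsilon_0$. From $n$ i.i.d.~observations and the value $\varepsilon_0$, we can construct sets such that
$$
\E\Big[\sup_{\alpha\in(0,1)}\Delta_{P_X}(C_\alpha(X),\alpha)\Big]\leqslant\sqrt{\frac{\varepsilon_0}2+\frac{\log N}{2(n+1)}},
$$
where the expectation includes the sample. Conversely, for $N=2^p$ and $n\geqslant p$, there are a size function and a model for which every method has $\E[\Delta_{P_X}(C(X),\frac14)]\geqslant\frac1{40}\sqrt{p/n}$ under some distribution with $\min_j\Ex(h_j)=0$.
\end{proposition}
\begin{proof}
Let $f_j(x,y)=e^{h_j(x,y)}/v(e^{h_j(x,\cdot)})$, so that $\ell(y,h_j(x,\cdot))=-\log f_j(x,y)$. For $t=0,\dots,n$, let $f^{(t)}$ be the average of the $f_j$ with weights proportional to $\prod_{i\leqslant t}f_j(X_i,Y_i)$. Let $\hat f$ be the average of the $f^{(t)}$, and let $\hat h=\log\hat f$. By subadditivity, $v(\hat f(x,\cdot))\leqslant1$, so the loss of $\hat h$ is at most $-\log\hat f$. With one more independent observation, Jensen's inequality and a telescoping product give
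$$
\E[\ell(Y,\hat h(X,\cdot))]\leqslant\frac{-1}{n+1}\E\sum_{t=0}^n\log f^{(t)}(X_{t+1},Y_{t+1})
=\frac{-1}{n+1}\E\log\Big(\frac1N\sum_{j=1}^N\prod_{i=1}^{n+1}f_j(X_i,Y_i)\Big).
$$
Keeping only the best index $j$ in the sum gives $\E[\Ex(\hat h)]\leqslant\varepsilon:=\varepsilon_0+\frac{\log N}{n+1}$. We conclude by averaging Prop.~\ref{prop:main}(b), with $\eta=0$ and $\theta=\sqrt{8\varepsilon}$.

For the converse, we use Assouad's method~\cite{tsybakov2009}. Let $X$ be uniform on $\{1,\dots,p\}$, let $V$ be the cardinality on $\{1,2\}$, and let $\delta=\frac1{10}\sqrt{p/n}$ and $P_\pm=(\frac34\mp\delta,\frac14\pm\delta)$. For a vector $\sigma$ of $p$ signs, let $P_x=P_{\sigma_x}$ and $h_\sigma(x,y)=\log P_{\sigma_x}(\{y\})$, which has zero excess risk.

If $s(C)\leqslant1$, then $m_{P_+}(C)\geqslant\frac14+\delta$. If $s(C)\geqslant1$, then comparing with $C'=\{1\}$ gives $\Delta_{P_-}(C,\frac14)\geqslant\delta$. In both cases, $\Delta_{P_+}(C,\frac14)+\Delta_{P_-}(C,\frac14)\geqslant\delta$. When two vectors $\sigma$ differ at a single $x$, the divergence between the laws of the two samples is
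$$\frac np\,\kl\Big(\frac14+\delta\,\Big\|\,\frac14-\delta\Big)\leqslant\frac np\cdot\frac{4\delta^2}{(\frac14-\delta)(\frac34+\delta)}\leqslant\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected errors at this $x$ thus sum to at least $\delta/2$. Averaging over $x$ and $\sigma$ gives the lower bound $\delta/4$.
\end{proof}

\section{Conclusion}

We have extended the regret identity of~\cite{bach2025} beyond submodular size functions, and determined the exact worst-case calibration function of the resulting logarithmic loss for size and conditional coverage. Several questions remain. (a) Our guarantees are averaged over a random layer, and it would be useful to know when a single layer suffices. (b) For non-submodular sizes, we do not know the best rate attainable by minimizing our loss; we do not claim that $n^{-1/4}$ is optimal. (c) The algorithm of Prop.~\ref{prop:algo} is generic and has not been tested numerically, and faster methods may exist for specific shapes such as intervals.

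\end{document}
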